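# Optimal Regret for Black-Box Optimization with Implicit Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In black-box optimization with implicit constraints, the feasible region is known only through $n$ labeled decisions and a yes/no oracle. Xing, Lee, Liu and Zhu (2025) state the expected regret bound $\widetilde O(\sqrt{T\gamma_T}+\sqrt d\,(n+T)^{d/(d+1)})$ for this problem. This paper determines the optimal regret, up to logarithmic factors, for every Matérn and squared exponential prior under a quantitative coverage condition. For smoothness $\nu\ge2$, regions without cusps, $d\ge2$, and $q$ oracle calls per round, it is
$$\sqrt T+T\min\{n^{-1/d},\,(qT)^{-2/(d-1)}\}.$$
With one call per round and $n\le T$, implicit constraints therefore change the regret exponent exactly when $d>5$. The upper bound is attained by an algorithm that needs no geometric information about the region. The lower bound holds for every algorithm that evaluates only verified decisions.

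## 1 Introduction

In many design problems it is easy to check a decision and hard to describe all acceptable ones. An official can reject a districting plan without being able to write down the rule it breaks. Xing et al. (2025) formalize this as implicit-constrained black-box optimization (ICBBO). Their algorithm, `CageBO`, runs Bayesian optimization in a latent space and replaces each infeasible proposal by the nearest decision known to be feasible. Their main theorem states
$$\mathbb E[R_T]=\widetilde O\big(\sqrt{T\gamma_T}+\sqrt d\,(n+T)^{d/(d+1)}\big),\tag{1}$$
where $\gamma_T$ is the maximum information gain.

The second term of (1) is the price of not knowing the constraints. It comes from approximating the whole feasible region by known points, although only the near-optimal part matters. Restricting the search to that part meets two obstacles. First, its location depends on both the unknown objective and the unknown region. Second, the region may have a rough boundary and many components, so the usual quadratic picture of an optimum is unavailable.

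We address both obstacles by ranking the known feasible points at two spatial scales and directing oracle calls by rank.

**Contributions.**

1. We give an algorithm, `RankBO`, whose regret bound improves both terms of (1) for Matérn priors (Theorem 1).
2. We prove a lower bound that matches it up to logarithms, jointly in the horizon, the sample size and the oracle budget, for every smoothness and dimension (Theorem 2).
3. For an arbitrary Lipschitz prior, the same algorithm lowers the exponent $d/(d+1)$ in (1) to $(d-1)/d$. For Matérn priors and regions with an interior ball condition, it has regret $\widetilde O(\sqrt T)$ in every dimension (Theorem 3).

**Related work.** On a known domain, the bound $\widetilde O(\sqrt{T\gamma_T})$ is due to Srinivas et al. (2010). Rates near $\sqrt T$ were proved in one dimension by Scarlett (2018) and Wang et al. (2022), and with high probability for smooth priors by Iwazaki (2025) and Takeno and Iwazaki (2026). Zheng (2026) obtains them in expectation on the cube for $\nu>2$ by counting near-optimal cells, with smaller logarithmic factors than ours. We follow that strategy for our $\sqrt T$ term, but need a count valid on arbitrary compact sets. Ota (2026) bounds the diameter of near-optimal sets of general Gaussian processes. None of these works has an unknown feasible region.

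Unknown constraints are usually given a probabilistic or kernel model of their own (Gelbart et al. 2014; Nguyen et al. 2024). Iwazaki et al. (2023) treat binary failures without such a model and assume an interior optimum. We allow optima on the boundary, and they determine the rate.

Zipf-law allocation and rank-based sampling on a hierarchical partition come from Bartlett et al. (2019) and Gabillon et al. (2020). Our coverage condition is a version of standardness in set estimation (Cuevas and Fraiman 1997). The exponent $(d-1)/2$ is familiar from approximating convex bodies (Dudley 1974). Our $\sqrt T$ lower bound adapts the translation argument of Scarlett (2018).

## 2 Preliminaries

**Problem setup.** Let $f$ be the objective and $h$ the feasibility oracle. Fix a decoder $\mathtt{dec}$ from $\mathcal Z=[0,1]^d$ to the decision space; it may be the identity. Put
$$g=f\circ\mathtt{dec},\qquad F=\{z\in\mathcal Z:h(\mathtt{dec}(z))=1\}.$$
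The unknown set $F$ is compact and is fixed before $g$ is drawn. The learner receives one point of $F$, the *seed*, and $n\ge0$ independent points from a distribution $\mathsf P$ on $\mathcal Z$, each with its feasibility label.

A point is *verified* if it is the seed, a feasible data point, or a point the oracle has accepted. In each of $T$ rounds, a policy makes at most $q\ge1$ oracle calls and observes a noisy value of $g$ at one verified point $z_t$. `CageBO` has $q=1$. The regret is
$$R_T=\sum_{t=1}^T\big(g(z_t)-\min_Fg\big).$$
This is the regret in the decision space whenever the decoder can produce an optimal feasible decision, as the proof of (1) also presumes.

**Bayesian optimization.** We write $\mu_t,\sigma_t$ for the Gaussian process posterior mean and standard deviation after $t$ evaluations, with kernel $k$ and noise variance $\sigma^2$. The maximum information gain $\gamma_T$ is the supremum of $\frac12\log\det(I+\sigma^{-2}\Sigma)$ over Gram matrices $\Sigma$ of $T$ points.

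The Matérn kernel of smoothness $\nu\in(0,\infty)$ has unit variance and spectral density $S(\omega)\propto(\omega_0^2+\|\omega\|_2^2)^{-\nu-d/2}$, where $\omega_0>0$. We include the squared exponential kernel as $\nu=\infty$, and set
$$\alpha=\min\{\nu,1\},\qquad s=\min\{\nu,2\}.$$

**Notation.** We use $|\cdot|$ for the maximum norm and $B(z,\rho)$ for its closed balls. A *dyadic* number is one of the form $2^{-i}$ with $i\ge0$ an integer. The *cells* of side $2^{-i}$ are the cubes of the standard dyadic partition of $\mathcal Z$. Put $\Lambda=\log(n+qT+2)$. The notation $\widetilde O$ hides powers of $\Lambda$. Positive constants $c,C$ may depend on $d,k,\sigma$ and the geometric constants below, but not on $n,q,T$ or otherwise on $F,\mathsf P$.

## 3 Proposed Method

`RankBO` maintains the set $V_t$ of points verified before round $t$. It evaluates the objective by a lower confidence bound rule on $V_t$ and uses the oracle to enlarge $V_t$.

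### 3.1 Ranked Proposals

In round $t$, a cell $Q$ that meets $V_t$ has score $\min_{z\in Q\cap V_t}\mu_{t-1}(z)$. To *draw by rank* from a family of such cells, sort them by increasing score and choose the $m$-th with probability proportional to $1/m$. Ties are broken by a fixed rule.

> **Algorithm 1: `RankBO`**
>
> Set $b=\sqrt{8\Lambda}$ and $J=\lceil\alpha^{-1}\log_2(2T)\rceil$. Let $V_1$ consist of the seed and the feasible data. For $t=1,\dots,T$:
>
> 1. Evaluate $z_t\in\arg\min_{z\in V_t}\{\mu_{t-1}(z)-2b\sigma_{t-1}(z)\}$.
> 2. Repeat independently $q$ times:
>    - Choose $(i,j)$ uniformly among integer pairs with $0\le i\le j\le J$.
>    - Draw $Q$ by rank among the cells of side $2^{-i}$ that meet $V_t$.
>    - Draw $Q'$ by rank among the cells of side $2^{-j}$ inside $Q$ that meet $V_t$.
>    - Draw a uniform point from the cube concentric with $Q'$ and five times as wide. If it lies in $\mathcal Z$, submit it to the oracle.
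> 3. Add the accepted points to $V_t$ to form $V_{t+1}$.

### 3.2 Role of the Surrogate Model

Step 1 uses twice the width needed for a valid confidence interval. This makes the ordering by posterior mean reliable on all of $V_t$, including points never evaluated; see (5). The coarse draw looks for a cell near the optimum on which $g$ is almost affine. The good points of that cell lie in a thin slab, so the fine draw searches only $d-1$ dimensions.

### 3.3 Theoretical Analysis

**Assumption 1.** The function $g$ is a centered Gaussian process with continuous paths and known kernel satisfying $k(z,z)\le1$. The noise variables are independent $\mathcal N(0,\sigma^2)$ with known $\sigma>0$. The objective, noise and data locations are independent.

**Assumption 2 (coverage).** There are $c_0>0$ and $\kappa\ge d$ such that, for all $z\in F$ and $0<\rho\le1$,
$$\operatorname{vol}(F\cap B(z,\rho))\ge c_0\rho^\kappa,\qquad \mathsf P(F\cap B(z,\rho))\ge c_0\rho^\kappa.$$

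The basic case is $\kappa=d$. It covers finite unions of closed Lipschitz domains when $\mathsf P$ has a density bounded below on $F$. Larger $\kappa$ allows cusps. The algorithm uses neither $c_0$ nor $\kappa$.

Xing et al. postulate good coverage informally and then apply a nearest-neighbor estimate for independent samples. Assumption 2 makes the postulate quantitative, and Remark 2 shows that some such condition is necessary. Their setup allows sub-Gaussian noise, but the theorem of Srinivas et al. that they invoke assumes Gaussian noise, as we do. They place the prior on the objective composed with their projection step. Since that step changes as points are verified, we place it on $f\circ\mathtt{dec}$.

Define
$$D=\frac{\kappa-1}{\alpha}-\frac{d-1}{s}\ge0,\qquad \theta=\min\big\{n^{-\alpha/\kappa},\,(qT)^{-1/D}\big\}.$$
The first entry of the minimum is $+\infty$ if $n=0$, and the second is $0$ if $D=0$.

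**Theorem 1 (upper bound).** *Under Assumptions 1 and 2, with a Matérn kernel of any smoothness $\nu\in(0,\infty]$, Algorithm 1 satisfies*
$$\mathbb E[R_T]=\widetilde O\big(\sqrt T+T\theta\big).$$

**Theorem 2 (lower bound).** *Fix $d\ge1$, $\kappa\ge d$, $\sigma>0$ and a Matérn kernel with $\nu\in(0,\infty]$. There are $c_0,c,T_0>0$ with the following property. For all $T\ge T_0$, $n\ge0$, $q\ge1$ and every policy, there are a set $F$ and a seed such that Assumption 2 holds with $\mathsf P$ uniform on $\mathcal Z$, and*
$$\mathbb E[R_T]\ge c\,(\log T)^{-3-4d/s}\big(\sqrt T+T\theta\big).$$

**Theorem 3 (general kernels and regular regions).** *Let Assumption 1 hold.*

*(a) Suppose that Assumption 2 holds and that $k$ is any kernel with $\mathbb E(g(z)-g(z'))^2\le C|z-z'|^2$. Then Algorithm 1, run with $\alpha=1$, satisfies*
$$\mathbb E[R_T]=\widetilde O\big(\sqrt{T\gamma_T}+T(n+qT)^{-1/\kappa}\big).$$

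*(b) Suppose that $k$ is Matérn with $\nu\in(0,\infty]$ and that $F$ is a union of closed Euclidean balls of a fixed radius $\rho_0>0$. Then Algorithm 1 satisfies $\mathbb E[R_T]=\widetilde O(\sqrt T)$.*

**Remark 1 (comparison with (1)).** Take $\kappa=d\ge2$, $q=1$ and $n\le T$. The second term of (1) then has exponent $d/(d+1)$. Theorems 1 and 2 give the optimal exponent of the whole regret:

| Smoothness | Optimal exponent of $T$ | Equals $1/2$ exactly when |
|---|---|---|
| $\nu\le1$ | $1/2$ | always |
| $1<\nu<2$ | $\max\{\frac12,\,1-\frac{\nu}{(\nu-1)(d-1)}\}$ | $d\le\frac{3\nu-1}{\nu-1}$ |
| $2\le\nu\le\infty$ | $\max\{\frac12,\,\frac{d-3}{d-1}\}$ | $d\le5$ |

Xing et al. use latent dimensions $10$ and $25$. For $\nu\ge2$, the exponents $10/11$ and $25/26$ become $7/9$ and $11/12$.

**Remark 2 (data, oracle calls and coverage).** Up to logarithms, regret $\sqrt T$ is attainable exactly when $n\gtrsim T^{\kappa/(2\alpha)}$ or $qT\gtrsim T^{D/2}$. For $\nu\ge2$ and $\kappa=d\ge2$, a budget of $m$ adaptive calls gives the same entry in $\theta$ as $m^{2d/(d-1)}$ labeled samples. For $q=1$ and $n\le T$, the exponent in Theorem 2 tends to $1$ as $\kappa\to\infty$. Hence no bound of the form (1) can hold without a coverage condition.

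The proofs are in the appendix.

## 4 Conclusion

For Matérn and squared exponential priors, the optimal regret in ICBBO is the sum of a statistical cost $\sqrt T$ and a search cost $T\theta$, up to logarithms. The search cost arises from small feasible pieces that can hide near the optimum. It disappears when the region is regular or the oracle budget is large enough. Our bounds are for fixed dimension and a fixed decoder. The exact logarithmic factors and the dependence of the constants on $d$ remain open.

## Appendix: Details of Theoretical Analysis

We prove the theorems first and the technical lemmas afterward. For a nonempty compact $\mathcal K\subseteq\mathcal Z$ and dyadic $r$, let $N_{\mathcal K}(r,\varepsilon)$ be the number of cells of side $r$ that meet
$$\{z\in\mathcal K:g(z)\le\min_{\mathcal K}g+\varepsilon\}.$$
Put $\zeta(z)=\nabla g(z)$ if $\nu>1$ and $\zeta(z)=0$ otherwise. The random variable $W$ is the regularity constant of Lemma 1.

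### A.1 Proof of Theorem 1

Let $z_*$ minimize $g$ on $F$. Write $\Delta(z)=g(z)-g(z_*)$ and $\delta_t=b\sigma_{t-1}(z_t)$.

**Step 1: confidence and ranking.** Let $\mathcal C_t$ be the event that
$$|g(z)-\mu_{t-1}(z)|\le b\sigma_{t-1}(z)\quad\text{for all }z\in V_t.\tag{2}$$
Since $F$ is fixed, proposals and oracle answers are functions of earlier observations and independent randomness. Given the history, $V_t$ is therefore fixed and $g$ has its usual Gaussian posterior. As $|V_t|\le e^\Lambda$, some $\mathcal C_t$ fails with probability at most $Te^\Lambda e^{-b^2/2}\le T^{-2}$.

By Lemma 1, for a suitable $C$ the event
$$\mathcal E=\{W\le C\sqrt\Lambda\}\tag{3}$$
has probability at least $1-T^{-2}$. Since $R_T\le2TW$, Cauchy–Schwarz shows that the complement of $\mathcal E\cap\bigcap_t\mathcal C_t$ contributes $O(1)$ to $\mathbb E[R_T]$.

On $\mathcal C_t$, every $p\in V_t$ satisfies $g(z_t)-3\delta_t\le\mu_{t-1}(z_t)-2\delta_t\le\mu_{t-1}(p)-2b\sigma_{t-1}(p)\le g(p)$. Thus
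$$\Delta(z_t)\le\min_{V_t}\Delta+3\delta_t.\tag{4}$$
The same chain and $g(z_t)\ge g(z_*)$ show that $m(p):=\mu_{t-1}(p)-g(z_*)+3\delta_t\ge2b\sigma_{t-1}(p)$. By (2), it follows that $\frac12m(p)\le\Delta(p)+3\delta_t\le\frac32m(p)$. Consequently, for $z,p\in V_t$,
$$\mu_{t-1}(z)\le\mu_{t-1}(p)\quad\Longrightarrow\quad\Delta(z)\le3\Delta(p)+6\delta_t.\tag{5}$$

**Step 2: stages.** Let $L=C_1\Lambda^{3/2}$ with $C_1$ large, and let $U=\lceil\log_2\sqrt T\rceil$. For $0\le u\le U$, put
$$\varepsilon_u=L2^{-u},\qquad r_u=2^{-\lceil u/s\rceil},\qquad N_u=N_F(r_u,12\varepsilon_u).$$
Lemma 3 gives $\mathbb E N_u=\widetilde O(1)$.

Fix $g\in\mathcal E$, and write $\zeta_*=\zeta(z_*)$ and $G=\|\zeta_*\|_1\le L$. By Lemma 1,
$$|\Delta(z)-\zeta_*\cdot(z-z_*)|\le\varepsilon_u\quad\text{on }\mathcal Z\cap B(z_*,2r_u).\tag{6}$$
Let $w_u$ be the largest dyadic number with $w_u\le r_u$ and $Gw_u\le\varepsilon_u$. This definition gives
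$$w_0=1,\qquad 2^{-\lceil1/s\rceil}w_u\le w_{u+1}\le w_u,\qquad w_u\ge2^{-\lceil u/\alpha\rceil}.\tag{7}$$
For the last inequality, note that $w_u=r_u$ when $\nu\le1$, and that $2^{-u}$ satisfies both requirements when $\nu>1$.

The sets $A_u=F\cap B(z_*,w_u)$ decrease from $A_0=F$, and $\Delta\le2\varepsilon_u$ on $A_u$. Define the *stage* $u_t$ as the largest $u\le U$ for which $V_t$ meets $A_u$. It is nondecreasing in $t$. On $\mathcal C_t$, (4) gives
$$\Delta(z_t)\le5\max\{\varepsilon_{u_t},\delta_t\}.$$
Among the rounds in which $\mathcal C_t$ holds, call $t$ an *estimation round* if $\delta_t>\varepsilon_{u_t}$. Call it a *search round* if $\delta_t\le\varepsilon_{u_t}$ and $u_t<U$. The remaining ones cost at most $5T\varepsilon_U=\widetilde O(\sqrt T)$ in total.

**Step 3: estimation rounds.** Since $\delta_t\le b\le\varepsilon_0$, each estimation round has $\varepsilon_{v+1}<\delta_t\le\varepsilon_v$ for some $v<U$. Then $\Delta(z_t)\le5\varepsilon_v$, so $z_t$ lies in one of $N_v$ cells of side $r_v$. Moreover, $\sigma_{t-1}(z_t)>\tau_v:=\varepsilon_v/(2b)$.

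We have $\tau_v^2=C_1^2\Lambda^24^{-v}/32$, while $r_v^{2s}\log(e/r_v)\le C\Lambda4^{-v}$. For large $C_1$, Lemma 4 therefore allows at most $C\Lambda/\tau_v^2$ such rounds in each cell. The estimation rounds cost at most
$$\sum_{v<U}5\varepsilon_vN_v\,C\Lambda\tau_v^{-2}=\widetilde O(1)\sum_{v<U}2^vN_v,$$
which has expectation $\widetilde O(\sqrt T)$.

**Step 4: progress in a search round.** Consider a search round at stage $u$, and choose $p\in V_t\cap A_u$. Let $Q\supseteq Q'$ be the cells of sides $r_u$ and $w_u$ containing $p$. By (7), their levels form an admissible pair $(i,j)$.

By (5), every cell ranked no later than $Q$ or $Q'$ in the respective draw contains a feasible point with $0\le\Delta\le12\varepsilon_u$. In particular, $Q$ has rank at most $N_u$.

We claim that $Q'$ has rank at most $C(r_u/w_u)^{d-1}$ within $Q$. This is clear if $w_u=r_u$. Otherwise, maximality of $w_u$ gives $\varepsilon_u<2Gw_u$. Since $Q\subseteq B(z_*,2r_u)$, (6) shows that each subcell ranked no later than $Q'$ meets the slab
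$$|\zeta_*\cdot(z-z_*)|\le13\varepsilon_u<26Gw_u.$$
Choose a coordinate in which $\zeta_*$ has magnitude at least $G/d$. Group the subcells of $Q$ into $(r_u/w_u)^{d-1}$ columns in that direction. Two points of the slab in one column differ in that coordinate by at most $53dw_u$. So each column contributes a bounded number of cells, which proves the claim.

The fivefold enlargement of $Q'$ contains $B(p,2w_u)\supseteq A_{u+1}$. By Assumption 2 and (7), a uniform point of it lies in $A_{u+1}$ with probability at least $c_0w_{u+1}^\kappa/(5w_u)^d\ge cw_u^{\kappa-d}$.

The pair of levels is chosen with probability at least $c\Lambda^{-2}$, and each rank distribution has normalizing sum at most $1+\Lambda$. Each proposal thus advances the stage with probability at least
$$\frac{c}{\Lambda^4N_u}\,r_u^{1-d}w_u^{\kappa-1}\ \ge\ \pi_u:=\frac{c'\,2^{-uD}}{\Lambda^4N_u}.\tag{8}$$

**Step 5: the number of search rounds.** Let $M_u$ count the search rounds at stage $u$. Whether $t$ is such a round is determined by $g$ and the history before round $t$. Given these, the stage advances with probability at least $1-(1-\pi_u)^q\ge q\pi_u/(1+q\pi_u)$. Stage $u$ is left at most once, so
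$$\mathbb E[M_u\mid g]\le1+(q\pi_u)^{-1}.$$
Also, $M_u=0$ if some data point lies in $A_{u+1}$. Assumption 2 and (7) give
$$\mathbb E[M_u\mid g]\le T\exp(-cn2^{-u\kappa/\alpha}).$$
Each such round costs at most $5\varepsilon_u$. Their conditional expected cost is therefore at most $\widetilde O(1)N_u(1+X_u)$, where
$$X_u=2^{-u}\min\big\{T\exp(-cn2^{-u\kappa/\alpha}),\ 2^{uD}/q\big\}.$$

If $D\le1$, then $X_u\le1$. If $D>1$, a weighted geometric mean gives
$$X_u\le2^{-u}T^{1-1/D}(2^{uD}/q)^{1/D}=T(qT)^{-1/D}.$$
In addition, $X_u\le T\sup_{x>0}xe^{-cnx^{\kappa/\alpha}}\le CTn^{-\alpha/\kappa}$. In all cases $X_u\le1+CT\theta$. Averaging over $g$ and summing over $u<U$ bounds the expected cost of the search rounds by $\widetilde O(1+T\theta)$. Together with Steps 1–3, this proves the theorem. ∎

### A.2 Proof of Theorem 2

Put $\ell=\log T$ and take $T$ large. We construct one instance for each term. The worse of the two gives the theorem.

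#### The search term

We may assume $\theta\ge T^{-1/2}$, since otherwise $\sqrt T$ dominates. Then $D\ge2$ and $T^{-1/2}\le\theta\le T^{-1/D}$. Put $\chi=1+4d/s$. Choose dyadic $w,r$ with
$$w^\alpha\asymp\theta\ell^{-\chi},\qquad r^s\asymp w^\alpha\ell^{-2},$$
and let $a$ be the smallest dyadic number with $a\ge w^{\kappa/d}$. Both $\log(1/w)$ and $\log(1/r)$ are of order $\ell$. If $\nu>1$, then $a\le w\le r$. If $\nu\le1$, then $D>0$ forces $\kappa>d$, and $a\le r\le w$.

**Step 1: a base and a hiding zone.** We construct deterministic compact sets $F_{\rm b}$ and $\Gamma$, with $\Gamma$ tiled by congruent closed boxes, such that:

1. $\operatorname{vol}(F_{\rm b}\cap B(z,\rho))\ge c\rho^d$ for all $z\in F_{\rm b}$ and $\rho\le1$.
2. Every point of $\Gamma$ is within distance $2w$ of $F_{\rm b}$.
3. On an event $\mathcal E'$ that depends only on $g$ and has probability at least a positive constant, $W$ is at most a constant $W_0$, and some box satisfies
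$$\max_{\rm box}g\le\min_{F_{\rm b}}g-\eta,\qquad\text{with a deterministic }\eta\ge cw^\alpha/\sqrt\ell.\tag{9}$$

In both constructions, properties 1 and 2 follow directly from the definitions.

*Case $\nu>1$.* Write $z^{(i)}$ for the coordinates of $z\in\mathcal Z$. Take
$$F_{\rm b}=\{z^{(1)}\ge\tfrac12\},\qquad\Gamma=\{\tfrac12-2w\le z^{(1)}\le\tfrac12-w\}.$$
Tile $\Gamma$ by boxes with sides $w,r,\dots,r$.

Let $g^\circ(z)=z^{(1)}+\sum_{i\ge2}(z^{(i)}-\frac12)^2$. By Fact (iv) below, with positive probability $g-g^\circ$ and its first derivatives are everywhere smaller than $1/10$ in magnitude. Let $\mathcal E'$ be the intersection of this event with $\{W\le W_0\}$, for a large constant $W_0$.

On $\mathcal E'$ we have $\partial_1g\ge1/2$. So a minimizer $z^\circ$ on $F_{\rm b}$ has first coordinate $1/2$. Comparison with the center of $\mathcal Z$ shows that its other coordinates lie in $(0,1)$. Hence $\partial_ig(z^\circ)=0$ for $i\ge2$. Take a box whose projection on the last $d-1$ coordinates contains that of $z^\circ$. On this box, Lemma 1 gives
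$$g\le g(z^\circ)-w/2+Cr^s\ell\le g(z^\circ)-w/4.$$
This is (9) with $\eta=w/4$.

*Case $\nu\le1$.* Cut $\mathcal Z$ into closed slabs of width $w$ along the first coordinate, and group them by index modulo $4$. One class contains the minimizer of $g$ on $\mathcal Z$ with probability at least $1/4$. Let $\Gamma$ be its union, and let $F_{\rm b}$ be the union of the class whose index differs by $2$. These sets are at distance $w$. Tile $\Gamma$ by cubes of side $r$; these are the boxes.

For each closed dyadic cube $Q\subseteq\Gamma$ of side $w$ and center $x$, let $\mathcal A_Q$ be the set of paths with a global minimizer in $Q$. Let $\varphi_{x,w}$ be the bump in (12). It equals $1$ on $Q$ and vanishes on $F_{\rm b}$. Set $\lambda^2=2(d+1)\log(1/w)$ and $\eta=cw^\nu/\sqrt\ell$, with $c$ so small that $\|2\eta\varphi_{x,w}\|_{\mathcal H}\le1/\lambda$.

Every path in $\mathcal A_Q-2\eta\varphi_{x,w}$ has all its global minimizers in $B(x,w)$ and belongs to
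$$\mathcal M=\{g:\min_\Gamma g\le\min_{F_{\rm b}}g-2\eta\}.$$
A point lies in at most $3^d$ of the balls $B(x,w)$. Summing Lemma 2 over the at most $w^{-d}$ cubes gives
$$\tfrac14\le e^{3/2}3^d\,\mathbb P(\mathcal M)+w.$$
So $\mathcal E'=\mathcal M\cap\{W\le W_0\}$ has probability bounded below when $W_0$ is large. On this event, $g$ varies over each box by at most $Cr^\nu\ell\le Cw^\nu/\ell\le\eta$. This proves (9).

**Step 2: hidden islands.** Divide each box into $K$ closed dyadic cubes of side $a$. Choose one of them uniformly, independently across boxes and independently of $g$, and call it the box's *island*. Let $F$ be the union of $F_{\rm b}$ and all islands. The seed is a fixed point of $F_{\rm b}$.

Every such $F$ satisfies Assumption 2 for uniform $\mathsf P$, with $c_0$ depending only on $d,\kappa$. For points of $F_{\rm b}$ this is property 1. For $z$ in an island, the volume of $F\cap B(z,\rho)$ is at least

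- $\rho^d$ if $\rho\le a$;
- $a^d\ge w^\kappa\ge(\rho/4)^\kappa$ if $a<\rho\le4w$;
- $c(\rho/2)^d$ if $\rho>4w$, by properties 1 and 2.

We have $K=wr^{d-1}/a^d$ for $\nu>1$ and $K=r^d/a^d$ for $\nu\le1$. In both cases, the definition of $\theta$ yields
$$K\ge cw^{-\alpha D}\ell^{-2d/s}\ge c\,qT\ell,\qquad na^d\le Cnw^\kappa\le C\ell^{-\chi}.\tag{10}$$

**Step 3: the useful islands are not found.** Call a box, and its island, *relevant* if the box contains a point with $g<\min_{F_{\rm b}}g$. Relevance depends only on $g$. Let $N$ be the number of relevant boxes.

On $\mathcal E'$, property 2 and Lemma 1 give $\min_{F_{\rm b}}g\le\min_{F_{\rm b}\cup\Gamma}g+Cw^\alpha\ell$. A cell of side $r$ meets at most $3^d$ boxes. By Lemma 3,
$$\mathbb E[N\mathbf 1_{\mathcal E'}]\le3^d\,\mathbb EN_{F_{\rm b}\cup\Gamma}(r,Cw^\alpha\ell)\le C\ell^{4d/s}.$$

Condition on $g$. Couple the actual run with a fictitious run in which the relevant islands are deleted from $F$. Use the same data locations, noise and random bits. The oracle queries of the fictitious run are independent of the positions of the relevant islands. A point belongs to at most $2^d$ of the small cubes, so each query hits a relevant island with probability at most $2^d/K$. Each data point does so with probability at most $Na^d$.

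By (10), the probability that $\mathcal E'$ holds and some hit occurs is at most
$$2^dqT/K+na^d\,\mathbb E[N\mathbf 1_{\mathcal E'}]\le C/\ell.$$

If no hit occurs, the two runs coincide, and every verified point has $g\ge\min_{F_{\rm b}}g$. On $\mathcal E'$, however, (9) gives $\min_Fg\le\min_{F_{\rm b}}g-\eta$. Thus $R_T\ge T\eta$ with probability bounded below. Averaging shows that some fixed choice of islands has
$$\mathbb E[R_T]\ge cT\theta\,\ell^{-3/2-4d/s}.$$

#### The statistical term

Take $F=[\frac13,\frac23]\times[0,1]^{d-1}$ with any fixed seed. It satisfies Assumption 2. Choose dyadic $y$ with $y^s\asymp T^{-1/2}\ell^{-2}$, and now put $\eta=y^s/\sqrt\ell$. Lemma 3 gives $\mathbb EN_{\mathcal Z}(y,\eta)\le C$.

By Fact (iv) and Markov's inequality, there are a constant $W_0$ and a constant integer $M$ such that the following hold together with probability bounded below:

- $g$ has a global minimizer with first coordinate in $[0.4,0.6]$;
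- $W\le W_0$;
- $N_{\mathcal Z}(y,\eta)<M$.

Fix such a path. For $z\in F$ and integers $|j|\le1/(3y)$, put
$$g_j(z)=g(z+jye_1),\qquad x_j(z)=g_j(z)-\min_{\mathcal Z}g\ge0.$$
For $0\le j<M$ and large $T$, the set $F+jye_1$ contains the global minimizer. So $x_j(z)$ is the regret of $z$ when the objective is $g_j$. Let $\mathbb P_j$ be the law of the run under this fixed objective, and let $R^{(j)}$ be its expected regret.

By Lemma 1, the second differences of $j\mapsto x_j(z)$ are bounded in magnitude by $Y:=C_2\ell y^s$ for a constant $C_2\ge1$. Hence
$$|x_j-x_0-j(x_1-x_0)|\le j^2Y.$$
We now use a discrete form of Glaeser's inequality. Choose $j$ with $|j|=1+\lfloor\sqrt{x_0/Y}\rfloor$ and sign opposite to that of $x_1-x_0$. This is admissible for large $T$, because $x_0\le2W_0$ and $s\le2$. From $x_j\ge0$ we get $|x_1-x_0|\le2\sqrt{x_0Y}+Y$. Therefore
$$(x_j-x_0)^2\le CY(x_0+Y)\qquad(0\le j<M).$$

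Suppose $R^{(0)}\le T\eta$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\frac1{2\sigma^2}\mathbb E_0\sum_t\big(x_j(z_t)-x_0(z_t)\big)^2\le CTY^2\le C\ell^{-2}.$$
By Pinsker's inequality, each $\mathbb P_j$ is then within total variation distance $1/(2M)$ of $\mathbb P_0$.

For every $z\in F$, the $M$ points $z+jye_1$ lie in distinct cells of side $y$. So at least one of them has $x_j(z)>\eta$. It follows that $\sum_{j<M}\mathbb P_j(x_j(z_t)>\eta)\ge1/2$ for each $t$, and thus
$$\sum_{j<M}R^{(j)}\ge T\eta/2.$$
This inequality is trivially true if $R^{(0)}>T\eta$.

By stationarity, each $g_j$ has the prior law on $F$. Integrating over $g$ gives $M\,\mathbb E[R_T]\ge cT\eta$. Hence $\mathbb E[R_T]\ge c\sqrt T\,\ell^{-5/2}$. ∎

### A.3 Proof of Theorem 3

**(a)** Step 1 of A.1 applies unchanged. By Fact (v) and Cauchy–Schwarz, $\sum_t\delta_t=\widetilde O(\sqrt{T\gamma_T})$. In view of (4), it remains to bound $\sum_t\min_{V_t}\Delta$.

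Let $\rho_t$ be the distance from $z_*$ to $V_t$. Lemma 1 gives $\min_{V_t}\Delta\le CW\Lambda(\rho_t+e^{-\Lambda})$. Whatever the past, each proposal uses $(i,j)=(0,0)$ with probability at least $c\Lambda^{-2}$. It is then uniform on a cube of side $5$ containing $\mathcal Z$. By Assumption 2, for $0<\rho\le1$,
$$\mathbb P(\rho_t>\rho\mid g)\le\exp\big(-c\Lambda^{-2}(n+q(t-1))\rho^\kappa\big).$$
Integration gives $\mathbb E[\rho_t\mid g]=\widetilde O((n+q(t-1))^{-1/\kappa})$ for $t\ge2$. Since $n+q(t-1)\ge\frac{t-1}T(n+qT)$ and $\kappa\ge1$, these terms sum to $\widetilde O(T(n+qT)^{-1/\kappa})$. The first round and the terms $e^{-\Lambda}$ contribute $\widetilde O(1)$.

**(b)** If $\nu\le1$, the volume condition of Assumption 2 holds with $\kappa=d$, so $D=0$. In that case A.1 does not need the condition on $\mathsf P$, and the claim follows.

If $\nu>1$, repeat A.1 with
$$A_u=\{z\in F\cap B(z_*,r_u):|\zeta_*\cdot(z-z_*)|\le\varepsilon_u\}.$$
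These sets again decrease from $A_0=F$ and satisfy $\Delta\le2\varepsilon_u$. Only the probability of progress changes.

The point $z_*$ lies on the boundary of a Euclidean ball of radius $\rho_0/2$ contained in $F$. Let $\mathbf n$ be its inward unit normal there. We have $2^{-u}\le r_u$ and $r_u^2\le2^{-u}$. So for a small constant $c'$, the set $F\cap B(z_*,r_u)$ contains all points $z_*+\tau\mathbf n+v$ with
$$c'2^{-u-1}\le\tau\le c'2^{-u},\qquad v\perp\mathbf n,\qquad\|v\|_2\le c'r_u.$$
For these points, $|\tau\zeta_*\cdot\mathbf n|\le\varepsilon_u/2$. Since $\|\zeta_*\|_2\le L$, a fraction at least $c2^{-u}/r_u$ of the vectors $v$ also satisfy $|\zeta_*\cdot v|\le\varepsilon_u/2$. Thus
$$\operatorname{vol}(A_u)\ge c4^{-u}r_u^{d-2}\ge c2^{-u}r_u^d.$$

In a search round at stage $u$, consider the levels $i=j=\lceil u/s\rceil$. The cell containing $p$ has rank at most $N_u$, and its enlargement contains $A_{u+1}$. So we may take $\pi_u=c2^{-u}/(\Lambda^4N_u)$ in place of (8). The first bound in Step 5 then limits the expected search cost to $\widetilde O(1)$. ∎

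### A.4 Technical Lemmas

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathcal Z$. For our stationary kernels, a Schwartz function $\psi$ satisfies $\|\psi|_{\mathcal Z}\|_{\mathcal H}^2\le C\int|\widehat\psi|^2/S$. We use the following standard facts. For (i)–(iv), see Adler and Taylor (2007) and Bogachev (1998). For (v), see Srinivas et al. (2010).

- **(i) Dudley's modulus.** Suppose a centered Gaussian process has canonical covering numbers $\mathcal N(u)$ and $\int_0^1\sqrt{\log\mathcal N(u)}\,du<\infty$. Then it has a continuous version whose modulus of continuity in the canonical metric is almost surely $O(\int_0^\delta\sqrt{\log\mathcal N(u)}\,du)$ as $\delta\to0$.
- **(ii) Fernique's theorem.** An almost surely finite measurable seminorm $W$ of a centered Gaussian element satisfies $\mathbb Ee^{cW^2}<\infty$ for some $c>0$.
- **(iii) Cameron–Martin formula.** For $\psi\in\mathcal H$, the law of $g-\psi$ has density $\exp(-\xi-\frac12\|\psi\|_{\mathcal H}^2)$ with respect to that of $g$, where $\xi=\xi(g)\sim\mathcal N(0,\|\psi\|_{\mathcal H}^2)$.
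- **(iv) Support.** The support of a centered Gaussian measure on a separable Banach space is the closure of $\mathcal H$. For our stationary kernels, $\mathcal H$ contains all functions with a smooth, compactly supported Fourier transform, and these are dense in $C^1(\mathcal Z)$. So $g$ has full support in $C(\mathcal Z)$, and in $C^1(\mathcal Z)$ when $\nu>1$.
- **(v) Information gain.** For any sequence of points with Gram matrix $\Sigma$, we have $\log\det(I+\sigma^{-2}\Sigma)=\sum_t\log(1+\sigma^{-2}\sigma_{t-1}^2(z_t))$. In particular, $\sum_{t\le T}\sigma_{t-1}^2(z_t)\le C\gamma_T$.

**Lemma 1 (regularity).** *For a Matérn kernel, there is $W=W(g)$ with $\mathbb Ee^{cW^2}<\infty$ such that $|g|\le W$ and $\|\zeta\|_1\le W$ on $\mathcal Z$, and*
$$|g(z')-g(z)-\zeta(z)\cdot(z'-z)|\le W\rho^s\log(e/\rho)\tag{11}$$
*whenever $0<\rho\le1$ and $|z-z'|\le2\rho$. The left side has second moment at most $C\rho^{2s}\log(e/\rho)$. For the kernels of Theorem 3(a), the same holds with $\zeta=0$ and $s=1$.*

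*Proof.* Suppose a stationary field has spectral density at most $C(1+\|\omega\|_2)^{-2\beta-d}$, with $0<\beta\le1$. Its increments at distance $\rho\le1$ have variance at most
$$C\int\min\{1,\rho^2\|\omega\|_2^2\}(1+\|\omega\|_2)^{-2\beta-d}\,d\omega\le C\rho^{2\beta}\log(e/\rho).$$
Its canonical covering numbers on $\mathcal Z$ are then polynomial. By (i), it has modulus $O(\rho^\beta\log(e/\rho))$.

For $\nu\le1$, apply this to $g$ with $\beta=\nu$. For $\nu>1$, apply it with $\beta=s-1$ to the mean-square partial derivatives, whose spectral densities are $\omega_i^2S(\omega)$. Integrating along segments shows that $g\in C^1$ and gives both remainder bounds. In Theorem 3(a), the increment bound with $\beta=1$ holds by hypothesis. In all cases the smallest admissible $W$ is an almost surely finite seminorm, so (ii) applies. ∎

**Lemma 2 (small shifts).** *If $\lambda\ge1$ and $\|\psi\|_{\mathcal H}\le1/\lambda$, then every Borel set $\mathcal A$ of paths satisfies*
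$$\mathbb P(g\in\mathcal A)\le e^{3/2}\,\mathbb P(g\in\mathcal A+\psi)+e^{-\lambda^2/2}.$$

*Proof.* The density in (iii) is at least $e^{-3/2}$ on $\{\xi\le1\}$, and $\mathbb P(\xi>1)\le e^{-\lambda^2/2}$. ∎

**Lemma 3 (near-optimal cells of an arbitrary set).** *For a Matérn kernel, every fixed nonempty compact $\mathcal K\subseteq\mathcal Z$, dyadic $r$ and $\varepsilon>0$ satisfy*
$$\mathbb EN_{\mathcal K}(r,\varepsilon)\le C\Big(1+\varepsilon r^{-s}\sqrt{\log(e/r)}\Big)^{d/s},$$
*where $C$ does not depend on $\mathcal K$.*

*Proof.* Let $Q$ be a cell of side $r$ and center $x$. We first find $\psi_Q$ with $\|\psi_Q\|_{\mathcal H}\le Cr^{-s}$ such that, for a constant $C_3$,
$$\psi_Q(z)\ge\psi_Q(p)+1\quad\text{whenever }p\in Q,\ z\in\mathcal Z,\ |z-x|>C_3r.$$

For $\nu\le2$, fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and vanishes outside $(-1,1)^d$. The Fourier bound on the norm gives
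$$\varphi_{x,r}:=\varphi((\cdot-x)/r),\qquad\|\varphi_{x,r}\|_{\mathcal H}\le Cr^{-\nu}.\tag{12}$$
Take $\psi_Q=-\varphi_{x,r}$.

For $\nu>2$, we have $c|z-x|^2\le1-k(z,x)\le C|z-x|^2$ on $\mathcal Z$. The lower bound holds because $S$ is bounded below near $0$, and the upper bound because $S$ has a finite second moment. Since $\|k(\cdot,x)\|_{\mathcal H}=1$, we may take $\psi_Q=-r^{-2}k(\cdot,x)$.

Suppose first that $\varepsilon\sqrt{\log(e/r)}\le c_3r^s$ for a small constant $c_3$. Then $\|2\varepsilon\psi_Q\|_{\mathcal H}\le1/\lambda$ with $\lambda^2=2d\log(e/r)$. If $Q$ contains an $\varepsilon$-optimal point $p\in\mathcal K$, then $g+2\varepsilon\psi_Q$ is strictly smaller at $p$ than anywhere on $\mathcal K\setminus B(x,C_3r)$. Lemma 2 yields
$$\mathbb P(Q\text{ is counted})\le e^{3/2}\,\mathbb P\big(\arg\min_{\mathcal K}g\subseteq B(x,C_3r)\big)+r^d.$$
These balls have bounded overlap, and there are $r^{-d}$ cells. Summing gives $\mathbb EN_{\mathcal K}(r,\varepsilon)\le C$.

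In general, let $r'$ be the smallest dyadic number in $[r,1]$ with $\varepsilon\sqrt{\log(e/r)}\le c_3r'^s$, or $r'=1$ if there is none. In either case $\mathbb EN_{\mathcal K}(r',\varepsilon)\le C$. The claim follows from $N_{\mathcal K}(r,\varepsilon)\le(r'/r)^dN_{\mathcal K}(r',\varepsilon)$. ∎

**Lemma 4 (uncertain visits to one cell).** *For a Matérn kernel, there is $C_4$ with the following property. Let $Q$ be a cell of side $r$, and let $\tau>0$ satisfy $\tau^2\ge C_4r^{2s}\log(e/r)$. In any sequence of $T$ evaluations, at most $C\tau^{-2}\log(eT)$ rounds have $z_t\in Q$ and $\sigma_{t-1}(z_t)>\tau$.*

*Proof.* We may assume $\tau\le1$. Let $M$ be the number of these rounds, and let $\Sigma$ be the Gram matrix of their points. Discarding the other observations only increases posterior variances. So (v) gives $\log\det(I+\sigma^{-2}\Sigma)\ge cM\tau^2$.

For an upper bound we split off a finite-rank part, as in Vakili et al. (2021). Treat the points as fixed, and let $x$ be the center of $Q$. Project each $g(z_t)$ in $L^2$ onto the span of $g(x)$ and the components of $\zeta(x)$. This writes $\Sigma=\Sigma_1+\Sigma_2$ with both matrices positive semidefinite. The first has rank at most $d+1$ and trace at most $T$. By Lemma 1, $\operatorname{tr}\Sigma_2\le CMr^{2s}\log(e/r)$. Hence
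$$cM\tau^2\le\log\det(I+\sigma^{-2}\Sigma_1)+\sigma^{-2}\operatorname{tr}\Sigma_2\le(d+1)\log(1+T/\sigma^2)+CM\tau^2/C_4.$$
For large $C_4$, the last term is at most half of the left side. ∎
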